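\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\Ab}{\bar A}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\cocoa}{\textsc{CoCoA}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ran}{range}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks

\begin{document}

\title{The Generalization Error of \cocoa{}:\\ Matching High-Probability Bounds for Every Partitioning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the unknowns of a linear model are split over a network, the error on unseen data depends on how they are split. For the algorithm \cocoa{}, Hellkvist, \"Oz\c celikkale and Ahl\'en bounded this error with high probability, uniformly over the unknown vector. For general partitionings their bound grows exponentially with the number of iterations, and it is void when some local problem is nearly square. We determine the optimal bound of this kind up to a constant factor. For regressors with i.i.d.\ sub-gaussian entries, one explicit formula gives both an upper and a lower bound on the largest worst-case error in the first $t$ iterations. If the number of unknowns is at least $1.01$ times the sample size $n$, it also gives the worst-case error of each single iterate. The result covers every partitioning over at most $e^{\sqrt n}$ nodes, every $t$, and failure probabilities down to $e^{-cn}$. Its constants depend only on the sub-gaussian norm. We also give bounds for noisy observations and correlated regressors that do not deteriorate with $t$.
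\end{abstract}

\begin{IEEEkeywords}
Distributed learning, linear regression, generalization error, random matrices, non-asymptotic bounds.
\end{IEEEkeywords}

\section{Introduction}

A model that is too large for one machine can be trained by giving each node of a network a subset of its parameters. If there are more parameters than observations, many models fit the training data, and the partitioning influences which of them is found. This article quantifies what that choice costs in \emph{generalization error}, the prediction error on new data.

For centralized least squares, the generalization error is well understood. It peaks when the number of unknowns $p$ is close to the number of observations $n$, and it can decrease again for larger $p$ \cite{BHX,HMRT,BLLT}. For the distributed algorithm \cocoa{} \cite{Smith}, Hellkvist, \"Oz\c celikkale and Ahl\'en found that a peak appears as soon as the number of unknowns $p_k$ at a single node is close to $n$. They computed the average error under isotropic Gaussian regressors, after one iteration or when all local problems are overparameterized \cite{HOA20,HOA21}. They later extended these averages to sequences of tasks \cite{HOA23}.

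The closest earlier result, and to our knowledge the best published high-probability guarantee, is \cite[Thm.~1]{HOA21}, together with its correlated and sub-gaussian versions \cite[Thms.~2--4]{HOA21}. It bounds the norm of the iteration matrix $B$ by a number $\beta_G$, and hence the error at iteration $t$ by $\beta_G^{2t}\|x\|^2$ for all unknown vectors $x$ at once. This leaves three gaps. First, $\beta_G\ge2$ on every network with more than one node, so the bound is at least $4^t\|x\|^2$. The exponent $t$ is removed in \cite{HOA21} only if $p_k\ge n$ for all $k$. Second, the guaranteed probability is zero if $|n-p_k|\le\sqrt n$ for some $k$, which is where the peak lies. Third, there is no lower bound at a given confidence level.

We close these gaps. Our main result, Theorem~\ref{thm:main}, gives an explicit quantity $\beta_t(\delta)$ which equals the $(1-\delta)$-quantile of $\max_{j\le t}\|B^j\|$ up to a constant factor. For $p\ge1.01n$ the same is true of $\|B^t\|$ itself. The quantity grows at most linearly in $t$, and it stops growing after at most $K$ iterations, where $K$ is the number of nodes. Both directions hold for every sub-gaussian distribution of the entries, including discrete ones. Even for Gaussian data and $t=1$, the result can lower the earlier bound to its square root. Theorems~\ref{thm:block} and~\ref{thm:corr} remove the exponential growth in the other regressor models of \cite{HOA21}.

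Sections~\ref{sec:problem} and~\ref{sec:dist} describe the problem and the algorithm, and Section~\ref{sec:gen} gives deterministic results. Isotropic and correlated regressors are treated in Sections~\ref{sec:iso} and~\ref{sec:corr}. Sections~\ref{sec:disc} and~\ref{sec:conc} discuss the results, and the longer proofs are in Section~\ref{sec:app}.

\textbf{Notation:} $M^+$ is the Moore--Penrose pseudoinverse, $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. For an $n\times q$ matrix, $\smin$ is the smallest of its $\min\{n,q\}$ singular values, and we call $|n-q|+1$ its \emph{gap}. Semicolons stack blocks vertically. The sub-gaussian norm is $\|z\|_{\psi_2}=\inf\{L>0:\E e^{z^2/L^2}\le2\}$. The letters $c,C$ denote positive constants that depend only on the sub-gaussian parameter $L$ and may change from line to line. We write $X\asymp Y$ for $cY\le X\le CY$.

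\section{Problem Statement}\label{sec:problem}

We use the model of \cite{HOA21}. The observations are
\begin{equation}
y=Ax+w,
\end{equation}
where $x\in\R^p$ is unknown, $w\in\R^n$ is noise, and the rows of $A\in\R^{n\times p}$ are i.i.d.\ with mean zero and covariance $\Sigma$. For an independent regressor $a$ with the same distribution, the generalization error of an estimate $\hat x$ is
\begin{equation}
\kappa(\hat x)=\E_a(a\T x-a\T\hat x)^2=(x-\hat x)\T\Sigma(x-\hat x).
\end{equation}
As in the theorems of \cite{HOA21}, the estimate comes from unregularized least squares, and $w=0$ unless stated otherwise.

\section{Distributed Solution Approach}\label{sec:dist}

The columns are split over $K\ge2$ nodes as $A=[A_1,\dots,A_K]$, with $A_k\in\R^{n\times p_k}$ and $p_k\ge1$. Correspondingly, $x=[x_1;\dots;x_K]$. We take \cocoa{} with exact local solvers and the parameters of \cite[Sec.~IV]{HOA21}. In each iteration, every node fits the current residual using its own columns, and the resulting updates are scaled by $1/K$:
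\begin{equation}\label{eq:cocoa}
\hat x^0=0,\qquad \hat x^{t+1}=\hat x^t+\tfrac1K\Ab(y-A\hat x^t),\qquad \Ab=[A_1^+;\dots;A_K^+].
\end{equation}
The iteration matrix is $B=I-\frac1K\Ab A$. If $w=0$, then $x-\hat x^t=B^tx$. For $\Sigma=I$, this gives
\begin{equation}\label{eq:worst}
\max_{\|x\|=1}\kappa(\hat x^t)=\|B^t\|^2 .
\end{equation}
The best guarantee that is uniform over $x$ is therefore determined by the distribution of $\|B^t\|$.

\section{Generalization Error with \cocoa{}}\label{sec:gen}

The estimate $\|B^t\|\le\|B\|^t$ is wasteful because $B$ is not normal. We instead express $B^t$ through symmetric matrices. The link between block iterations and sums of projections that we use is classical, see for instance \cite{Elfving}.

Let the columns of $U_k$ be an orthonormal basis of $\ran A_k$. Put $P_k=U_kU_k\T$, $D_k=U_k\T A_k$, and
\[
U=[U_1,\dots,U_K],\qquad D=\diag(D_1,\dots,D_K),\qquad S=UU\T=\sum_kP_k,\qquad G=U\T U .
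\]
The eigenvalues of $S$ and $G$ lie in $[0,K]$, and $\Pi=D^+D$ is an orthogonal projection. For $t\ge1$ and $s\in[0,K]$, define
\[
f_t(s)=\big(1-\tfrac sK\big)^t,\qquad g_t(s)=\frac1K\sum_{i=0}^{t-1}\big(1-\tfrac sK\big)^i,\qquad h_t(s)=\frac1K\sum_{i=0}^{t-1}\big(1-\tfrac sK\big)^i\big(1-\tfrac1K\big)^{t-1-i}.
\]

\begin{lemma}\label{lem:alg}
For every $A$ and $t\ge1$,
\begin{align}
I-B^t&=\Ab\,g_t(S)\,A,\label{eq:rep1}\\
B^t&=(I-\Pi)+D^+f_t(G)D,\label{eq:rep2}\\
B^t&=I-(1-f_t(1))\Pi-D^+(G-I)h_t(G)D.\label{eq:rep3}
\end{align}
Moreover, on $[0,K]$,
\begin{equation}\label{eq:scalar}
\tfrac12\min\{\tfrac tK,\tfrac1s\}\le g_t(s)\le\min\{\tfrac tK,\tfrac1s\},\qquad 0\le h_t(s)\le\min\{1,\tfrac tK\},
\end{equation}
and $h_t\ge g_t/e$ if $t\le K$.
\end{lemma}

\noindent Proof: Since $A\Ab=S$, we have $B\Ab=\Ab(I-S/K)$. Inserting this in $I-B^t=\frac1K\sum_{i<t}B^i\Ab A$ gives \eqref{eq:rep1}. Next, $A=UD$, $\Ab=D^+U\T$ and $DD^+=I$. Hence $B=(I-\Pi)+D^+(I-G/K)D$. The two summands annihilate each other, which gives \eqref{eq:rep2}. The identity $f_t(s)=f_t(1)-(s-1)h_t(s)$ then gives \eqref{eq:rep3}.

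The bounds on $g_t$ follow from $sg_t(s)=1-f_t(s)$ and $1-e^{-ts/K}\le1-f_t(s)\le\min\{1,ts/K\}$. Those on $h_t$ follow from $h_t(s)\le h_t(0)=1-f_t(1)$ and $(1-1/K)^{K-1}\ge1/e$. \hfill$\square$

\begin{corollary}\label{cor:det}
For every $A\ne0$ and every $t$, both $\|B^t\|$ and $\|I-B^t\|$ are at most $\max_k\|A_k\|\cdot\max_k\|A_k^+\|$.
\end{corollary}

\noindent Proof: The stated product is $\|D\|\|D^+\|\ge1$. The summands in \eqref{eq:rep2} act on orthogonal subspaces, $I-B^t=D^+(I-f_t(G))D$, and $0\le f_t\le1$. \hfill$\square$

Corollary~\ref{cor:det} already excludes exponential growth. It does not capture the dependence on $t$ or the averaging over nodes, which we determine next.

\section{Isotropic Regressors}\label{sec:iso}

Define
\[
r_k=\min\{n,p_k\},\quad N_k=\max\{n,p_k\},\quad d_k=|n-p_k|+1,\quad m_k=p-p_k+d_k,\quad r=\sum_kr_k,
\]
and
\begin{equation}\label{eq:defs}
\theta_t=\min\Big\{\frac tK,\frac n{n+r}\Big\},\qquad b_k=\frac{\sqrt{m_kN_k}}{d_k},\qquad \Gamma^2=\frac1n\sum_{k=1}^K\frac{m_kr_k}{d_k}.
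\end{equation}
For $0<\delta\le1$, let $\Delta=\Delta(\delta)$ be the unique positive solution of
\begin{equation}\label{eq:Delta}
\sum_{k=1}^K\Big(\frac{b_k}{\Delta}\Big)^{d_k}=\delta .
\end{equation}

\begin{theorem}\label{thm:main}
Let the entries of $A$ be i.i.d.\ with mean zero, variance one and sub-gaussian norm at most $L$. Let
\begin{equation}\label{eq:beta}
\beta_t(\delta)=1+\theta_t\big(\Delta(\delta)+\Gamma\big).
\end{equation}
There are $c,C>0$, depending only on $L$, such that the following holds for every partitioning with $2\le K\le e^{\sqrt n}$ and every $\delta$ with $e^{-cn}\le\delta\le c$.
\begin{enumerate}[label=(\roman*)]
\item With probability at least $1-\delta$,
\[
\|B^t\|\le C\beta_t(\delta)\quad\text{for all }t\ge1 .
\]
In particular, $\kappa(\hat x^t)\le C^2\beta_t(\delta)^2\|x\|^2$ for all $t\ge1$ and all $x$.
\item With probability at least $\delta$,
\[
\max_{0\le j\le t}\|B^j\|\ge c\beta_t(\delta)\quad\text{for all }t\ge1 .
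\]
If $p\ge1.01n$, the maximum can be replaced by $\|B^t\|$.
\end{enumerate}
\end{theorem}

\noindent Proof: See Section~\ref{pf:main}.

The term $\Delta$ is the contribution of the worst-conditioned node at confidence level $1-\delta$, and $\Gamma$ is the accumulated contribution of all nodes. The factor $\theta_t$ measures how much of these has entered the estimate by iteration $t$.

\begin{remark}
Since $\beta_t$ is nondecreasing in $t$, part (i) also bounds the maximum in part (ii), so the two parts match. By \eqref{eq:rep2}, $B^t$ converges. For $p\ge1.01n$, both bounds therefore apply to the final solution, with $\theta_\infty=n/(n+r)$.
\end{remark}

The main probabilistic step is to find the norm of $\Ab\T\Ab=\sum_k(A_kA_k\T)^+$. The summands are independent and heavy-tailed, and in general they are not rotation invariant. Let $\Delta_0$ and $\Gamma_0$ be defined as $\Delta$ and $\Gamma$, but with every $m_k$ replaced by $1$.

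\begin{lemma}\label{lem:Abar}
In the setting of Theorem~\ref{thm:main}, $\|\Ab\|\le C(\Delta_0+\Gamma_0)$ with probability at least $1-\delta$, and $\|\Ab\|\ge c(\Delta_0+\Gamma_0)$ with probability at least $\delta$.
\end{lemma}

\noindent Proof: See Section~\ref{pf:Abar}.

Noise can be included without any assumption on its distribution.

\begin{corollary}\label{cor:noise}
In the setting of Theorem~\ref{thm:main}, let $p\ge1.01n$. With probability at least $1-\delta$,
\[
\kappa(\hat x^t)\le C\beta_t(\delta)^2\big(\|x\|^2+\|w\|^2/p\big)\quad\text{for all }t\ge1,\ x\in\R^p,\ w\in\R^n .
\]
\end{corollary}

\noindent Proof: By Property~\ref{p:rv} of Section~\ref{sec:prel}, $\smin(A)\ge c\sqrt p$ except with exponentially small probability. Then $y=A(x+A^+w)$, so $x-\hat x^t=B^tx-(I-B^t)A^+w$. Apply Theorem~\ref{thm:main}(i) at level $\delta/2$ and use $\Delta(\delta/2)\le2\Delta(\delta)$. \hfill$\square$

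\subsection{Comparison with the Earlier Bound}

For Gaussian entries, \cite[Thm.~1]{HOA21} states that $\|B\|\le\beta_G$ with probability at least $\prod_k(1-2e^{-q_k^2/2})_+$, where $0\le q_k<\sqrt{N_k}-\sqrt{r_k}$ and
\[
\beta_G=1+\frac1K\Big(K+\sum_k\sum_{i\ne k}\bar\gamma_{k,i}\Big)^{1/2},\qquad
\bar\gamma_{k,i}=\frac{(\sqrt{N_k}+\sqrt{r_k}+q_k)^2}{(\sqrt{N_i}-\sqrt{r_i}-q_i)^2}.
\]
Here $\bar\gamma_{k,i}\bar\gamma_{i,k}\ge1$, so $\beta_G\ge2$. A positive probability requires $q_k>1$, and thus $|n-p_k|>\sqrt n$, for all $k$. The following examples evaluate \eqref{eq:beta}. All of them have $p\ge1.01n$.

i) \emph{One nearly square node.} Let $K=2$, $d_1=d\le n/2$ and $p_2=2n$. Then, for all $t$,
\[
\beta_t(\delta)\asymp\frac nd\,\delta^{-1/d}.
\]
This describes the whole peak, including its top $n/\delta$ at $p_1=n$. The earlier bound on $\|B^t\|$ is void for $d\le\sqrt n$, and it is at least $(cn/d)^t$ when $p_1<n$.

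ii) \emph{Many equal nodes.} Let $K\ge3$ and let all $p_k$ be equal, with gap $d\le n/2$. Then, for all $t$,
\begin{equation}\label{eq:equal}
\beta_t(\delta)\asymp\sqrt{\frac nd}+\frac{n}{d\sqrt K}\Big(\frac K\delta\Big)^{1/d}.
\end{equation}
If $d\ge\log(K/\delta)$ and $K\ge n/d$, this is of order $\sqrt{n/d}$, whereas $\beta_G\ge cn/d$.

iii) \emph{Growth over iterations.} Let $p=2n$, $p_1=n$, and $p_k\le n/2$ for $k\ge2$. Then $\beta_t(\delta)\asymp\min\{1,t/K\}\,n/\delta$. The worst-case error \eqref{eq:worst} grows by a factor of order $K^2$ between the first iteration and convergence.

iv) \emph{Unbalanced nodes.} Let $K=2$, $p_1=\lfloor n/2\rfloor$ and $p_2\ge2n$. Then $\beta_t(\delta)\asymp\sqrt{p/n}$, although no local problem is close to square.

\section{Correlated Regressors}\label{sec:corr}

We first allow correlation within each node. Let $A_k=Z_kT_k$ with deterministic invertible matrices $T_k$, and put $Z=[Z_1,\dots,Z_K]$ and $T=\diag(T_1,\dots,T_K)$. Define
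\[
\chi=\max_{k:\,p_k>n}\|T_k\|\,\|T_k^{-1}\|,
\]
with $\chi=1$ if all $p_k\le n$. When $Z$ has i.i.d.\ standardized sub-gaussian entries, this includes the model of \cite[Thm.~3]{HOA21}. In that case $\Sigma=T\T T$ and
\[
\max_{x\T\Sigma x=1}\kappa(\hat x^t)=\|TB^tT^{-1}\|^2 .
\]

\begin{theorem}\label{thm:block}
Let $Z$, $K$ and $\delta$ satisfy the assumptions of Theorem~\ref{thm:main}. With probability at least $1-\delta$, $\|TB^tT^{-1}\|\le C\chi\beta_t(\delta)$ for all $t\ge1$. Moreover, Theorem~\ref{thm:main}(ii) holds with $TBT^{-1}$ in place of $B$.
\end{theorem}

\noindent Proof: See Section~\ref{pf:corr}.

Next we allow arbitrary correlation between the nodes. Let $\Sigma\succ0$ have diagonal blocks $\Sigma_k$, and take $T_k=\Sigma_k^{1/2}$ in the definitions above. Put $\varrho=\|T^{-1}\Sigma T^{-1}\|$. This positive definite matrix has $K$ identity blocks on its diagonal, so $\varrho\le K$.

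\begin{theorem}\label{thm:corr}
In each of the two cases below, with probability at least $1-\delta$,
\[
\kappa(\hat x^t)\le\varrho\,\gamma\sum_{k=1}^Kx_k\T\Sigma_kx_k\quad\text{for all }t\ge1\text{ and all }x .
\]
\begin{enumerate}[label=(\roman*)]
\item The rows of $A$ are $\mathcal N(0,\Sigma)$, $K$ and $\delta$ are as in Theorem~\ref{thm:main}, and $\gamma=C\chi^2\Delta_0^2\max_kN_k$.
\item For every $k$, a row $a\T$ of $A_k$ satisfies $\|a\T v\|_{\psi_2}\le L\sqrt{v\T\Sigma_kv}$ for all $v$, and $n\ge C(p_k+\log(2K/\delta))$. Here $0<\delta<1$ and $\gamma=16$.
\end{enumerate}
\end{theorem}

\noindent Proof: See Section~\ref{pf:corr}.

\begin{remark}
The two cases correspond to \cite[Thms.~2 and 4]{HOA21}. For a node with $p_k\le n$, the bound in \cite[Thm.~2]{HOA21} is finite only if $n/p_k$ exceeds a multiple of the squared condition number of $\Sigma_k$. These condition numbers do not appear in Theorems~\ref{thm:block} and~\ref{thm:corr}. In particular, if all $p_k\le n$, the two bounds of Theorem~\ref{thm:block} match for arbitrary local covariances.
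\end{remark}

\section{Discussions}\label{sec:disc}

The guideline of \cite{HOA21} is to keep every $p_k$ away from $n$. Example~i) gives the price of each smaller distance, and Example~iv) shows that a uniform guarantee also needs some balance between the nodes. Equation~\eqref{eq:equal} shows what happens when more nodes of the same size are added. The error increases for $d=1$ and keeps its order for $d=2$. For $d\ge3$ it decreases until the first term dominates.

We also note the limits of the results. The constants are not evaluated. The lower bounds concern guarantees that are uniform over $x$, as those of \cite{HOA21} are, and a particular fixed $x$ can have a smaller error. The maximum in Theorem~\ref{thm:main}(ii) cannot be dropped for all $p$, because $B^t\to0$ when $A$ has full column rank. Finally, Theorem~\ref{thm:corr} is an upper bound only.

\section{Conclusions}\label{sec:conc}

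For i.i.d.\ sub-gaussian regressors, we have found the order of the best uniform high-probability bound on the generalization error of \cocoa{}, jointly in the partitioning, the network size, the iteration budget and the confidence level. The error does not grow exponentially with the iterations. The size of its peak is set by the gaps of the local matrices through \eqref{eq:defs}--\eqref{eq:beta}. Matching bounds under general correlation between nodes remain open.

\section{Appendix}\label{sec:app}

\subsection{Preliminaries}\label{sec:prel}

\emph{Conventions.} For $\lambda\ge1$, \eqref{eq:Delta} gives $\Delta(\delta)\le\Delta(\delta/\lambda)\le\lambda\Delta(\delta)$, and likewise for $\Delta_0$. Also, the condition $e^{-cn}\le c$ forces $n$ to be large when $c$ is small. It therefore suffices to prove the upper bounds with probability $1-C\delta$ and the lower bounds with probability $c\delta$, assuming that $n$ exceeds a large constant and $e^{-c_*n}\le\delta\le1$ for a small constant $c_*\le1$. We prove and use the statements in this form.

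An event is \emph{negligible} if its probability is at most $Ce^{-cn}$, with constants that do not depend on $c_*$. Since $K\le e^{\sqrt n}$, a union of one such event per node is negligible. The constant $c_*$ is chosen last, so that the negligible events have total probability $o(\delta)$.

A random matrix or vector is called \emph{standard} if its entries are i.i.d.\ with the distribution in Theorem~\ref{thm:main}. We use the following properties.

\begin{enumerate}[wide,labelindent=0pt,label=(\alph*)]
\item\label{p:two} \cite[Thm.~4.6.1]{Ver} Let $M\in\R^{N\times m}$ have independent, zero-mean, isotropic rows of sub-gaussian norm at most $C$. For $u\ge0$, with probability at least $1-2e^{-u^2}$, all unit vectors $z$ satisfy $\big|\|Mz\|-\sqrt N\big|\le C(\sqrt m+u)$.

\item\label{p:rv} \cite[Thm.~1.1]{RV} Let $M$ be standard, with larger dimension $N$ and gap $d$. For $s>0$,
\[
\Pr\big(\smin(M)\le cd/(s\sqrt N)\big)\le s^{-d}+e^{-cN}.
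\]
So if $N\ge n$, then $M$ has full rank outside a negligible event. If also $d\ge cN$, then $\smin(M)\ge c\sqrt N$ outside a negligible event.

\item\label{p:dist} \cite[Thm.~4.1]{RV} Let $a\in\R^N$ be standard. Let $H$ be spanned by $N-m$ further independent standard vectors, where $0<m<cN$. For every fixed $v$ and $\varepsilon>0$,
\[
\Pr\big(\dist(a,H+v)<\varepsilon\sqrt m\big)\le(C\varepsilon)^m+e^{-cN}.
\]

\item\label{p:prod} Let $M$ be fixed and let $Z$ be standard with $m$ columns. For $u\ge0$, with probability at least $1-2e^{-u^2}$,
\[
\|MZ\|\le C\big(\|M\|_F+(\sqrt m+u)\|M\|\big).
\]

\item\label{p:pz} Let $a$ be standard, and let $M$ and $v$ be fixed. Then $\Var\|Ma\|^2\le C\|M\T M\|_F^2$. Each of the events $\|Ma\|^2\ge\frac12\|M\|_F^2$ and $v\T a\ge c\|v\|$ has probability at least $c$.

\item\label{p:sub} If $M'$ consists of some of the columns of $M$, then $\|M^+v\|\le\|M'^+v\|+\|M^+\|\dist(v,\ran M')$ for all $v$.

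\item\label{p:net} \cite[Cor.~4.2.13]{Ver}, \cite[Prop.~2.1]{RV} The unit ball and the unit sphere of $\R^d$ have $\varepsilon$-nets of size at most $(1+2/\varepsilon)^d$. The unit sphere of $\R^{d+1}$ has one of size at most $2(d+1)(1+2/\varepsilon)^d$.
\end{enumerate}

\emph{Proof of \ref{p:prod}.} For a unit vector $z$, the coordinates of $Zz$ are independent and sub-gaussian, with mean zero and variance one. By \cite[Thm.~6.3.2]{Ver}, $\|MZz\|-\|M\|_F$ has sub-gaussian norm at most $C\|M\|$. Take a union bound over a $\frac12$-net of size $5^m$.

\emph{Proof of \ref{p:pz}.} The variance bound follows by expanding the quadratic form. The first probability bound is then the Paley--Zygmund inequality. For unit $v$, the variable $X=v\T a$ has $\E X^4\le C$. H\"older's inequality gives $\E X_+=\frac12\E|X|\ge c$, and Paley--Zygmund applies to $X_+$.

\emph{Proof of \ref{p:sub}.} Pad $M'^+v$ with zeros to get $z$ with $Mz=M'M'^+v$. Then $M^+v=M^+Mz+M^+(v-M'M'^+v)$, and $\|M^+M\|\le1$.

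\subsection{Upper Bounds for One Node}

The next lemma controls a pseudoinverse in each fixed direction. It takes the place of rotation invariance. Its first step is related in spirit to the results of \cite{NV} on normal vectors of random hyperplanes.

\begin{lemma}\label{lem:up}
Let $M\in\R^{n\times q}$ be standard with gap $d\le n/2$. There are functions $\tau\ge1$ and $\eta(v)\ge0$ of $M$, where $v$ ranges over the unit vectors, such that
\[
\Pr(\tau>s)\le2s^{-d},\qquad \Pr(\eta(v)>u)\le3e^{-u}\qquad(s,u>0).
\]
Outside a negligible event that does not depend on $v$, the matrix $M$ has full rank and
\[
\|M^+\|\le C\tau\frac{\sqrt n}d,\qquad \|M^+\|_F\le C\tau\sqrt{\frac nd},\qquad \|M^+v\|^2\le C\Big(\frac1d+\frac{\tau^2\eta(v)}{d^2}\Big).
\]
\end{lemma}

\noindent Proof: \emph{Step 1: residuals.} Let $a_1,a_2,\dots$ be the columns of $M$, continued by independent copies if necessary. Put $E_n=\R^n$. Given $E_j$, let $E_{j-1}=E_j\cap a_{n-j+1}^\perp$ if this is a proper subspace of $E_j$, and otherwise choose a hyperplane of $E_j$ by a fixed measurable rule. Let $Q_j$ be the orthogonal projection onto $E_j$. It has rank $j$. If $a_1,\dots,a_{n-j}$ are linearly independent, $E_j$ is their orthogonal complement. We claim that, for unit $v$ and $1\le l\le n$,
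\begin{equation}\label{eq:resid}
\E\|Q_lv\|^{2l}\le(Cl/n)^l .
\end{equation}

Fix $j>l$ and condition on $a_1,\dots,a_{n-j}$. We may assume $Q_jv\ne0$. Put $\omega=Q_jv/\|Q_jv\|$, $a=a_{n-j+1}$, $W=\|Q_ja\|^2/j$ and
\[
Y=j^{-1}(\omega\T a)^2(2-W)_+ .
\]
If $W>0$, then $\|Q_{j-1}v\|^2=\|Q_jv\|^2\big(1-(\omega\T a)^2/(jW)\big)$. Since $1/W\ge(2-W)_+$, we obtain $\|Q_{j-1}v\|^2\le\|Q_jv\|^2e^{-Y}$. This also holds if $W=0$, because then $Y=0$.

We have $\E(\omega\T a)^4\le C$, and $\E(W-1)^2\le C/j$ by Property~\ref{p:pz}. Hence $\E Y\ge j^{-1}-Cj^{-3/2}$ by Cauchy--Schwarz, and $\E Y^2\le Cj^{-2}$. Therefore
\[
\E e^{-lY}\le1-l\,\E Y+\tfrac12l^2\E Y^2\le\exp\big(-lj^{-1}+Clj^{-3/2}+Cl^2j^{-2}\big).
\]
The product over $j=l+1,\dots,n$ is at most $\exp(-l\log\frac{n+1}{l+1}+Cl)$, which proves \eqref{eq:resid}. As $\|Q_lv\|$ is nondecreasing in $l$ and at most one, it follows for all integers $j\ge1$ that
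\begin{equation}\label{eq:resid2}
\big(\E\|Q_lv\|^{2j}\big)^{1/(2j)}\le C\sqrt{\max\{l,j\}/n}.
\end{equation}

\emph{Step 2: dyadic submatrices.} Let $l_i=\min\{2^id,n\}$, and let $i_*$ be the first index with $l_{i_*}=n$. Put $M_0=M$. For $1\le i\le i_*+1$, let $M_i$ consist of the first $n-l_{i-1}$ columns of $M$, so that $M_{i_*+1}$ is empty. For $0\le i\le i_*$, the gap of $M_i$ is at least $\max\{2^{i-1}d,\,d+i\}$. Define
\[
\tilde\tau=\max\Big\{1,\ \max_{0\le i\le i_*}\frac{2^id}{C_1\sqrt n\,\smin(M_i)}\Big\}\in[1,\infty].
\]
For $C_1$ large and $s\ge1$, Property~\ref{p:rv} gives
\[
\Pr(\tilde\tau>s)\le\sum_{i\ge0}(2s)^{-d-i}+(i_*+1)e^{-cn}\le s^{-d}+e^{-c_1n}.
\]
Thus $\tau=\min\{\tilde\tau,e^{c_1n/d}\}$ has the required tail, and the event $\tau\ne\tilde\tau$ is negligible. Outside it, all $M_i$ have full rank and $\|M_i^+\|\le C_1\tau\sqrt n/(2^id)$. The case $i=0$ is the first bound.

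Applying Property~\ref{p:sub} to each pair $M_i,M_{i+1}$ gives
\[
\|M^+v\|\le\sum_{i=0}^{i_*}\|M_i^+\|\,\|Q_{l_i}v\|\le\frac{C_1\tau}d\,\zeta(v),\qquad \zeta(v)=\sqrt n\sum_{i=0}^{i_*}2^{-i}\|Q_{l_i}v\| .
\]
For the coordinate vectors $e_j$, Minkowski's inequality yields $(\sum_j\zeta(e_j)^2)^{1/2}\le\sqrt n\sum_i2^{-i}\sqrt{l_i}\le C\sqrt{nd}$. This is the second bound.

By \eqref{eq:resid2}, $(\E\zeta(v)^{2j})^{1/(2j)}\le C\sqrt{d+j}$. Markov's inequality with $j=\lceil u\rceil$ shows that $\eta_0=(\zeta(v)^2/C_2-d)_+$ satisfies $\Pr(\eta_0>u)\le e^{-u}$ for a suitable $C_2$. Since $\tau^2\le1+2\tau^2\log\tau$,
\[
\tau^2\zeta(v)^2\le C_2\tau^2(d+\eta_0)\le C_2\big(d+\tau^2(2d\log\tau+\eta_0)\big).
\]
Take $\eta(v)=(2d\log\tau+\eta_0)/3$. It exceeds $u$ only if $d\log\tau>u$ or $\eta_0>u$, which has probability at most $3e^{-u}$. \hfill$\square$

\subsection{Lower Bounds for One Node}

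We need a converse of Property~\ref{p:rv}. Estimates of this kind are known for Gaussian matrices \cite{CD}, at constant probability \cite{Wei}, and for square matrices \cite{SSS}. We give a direct proof of the form that we use.

\begin{lemma}\label{lem:low}
Let $M\in\R^{N\times q}$ be standard, with $N\ge\max\{q,C\}$ and gap $d$. Then
\begin{equation}\label{eq:lowF}
\Pr\big(\|M^+\|_F^2\ge q/(4d)\big)\ge0.7 .
\end{equation}
If $s\ge1$ and $s^d\le e^{cN}$, then
\begin{equation}\label{eq:lowop}
\Pr\big(\|M^+\|\ge cs\sqrt N/d\big)\ge cs^{-d}.
\end{equation}
\end{lemma}

\noindent Proof: Let $\mathcal F$ be the event that $M$ has full rank, so that $\Pr(\mathcal F^c)\le e^{-cN}$. Let $\nu_i$ be the distance from the column $a_i$ to the span of the other columns. On $\mathcal F$, the negative second moment identity \cite[Lemma~A.4]{TV} gives $\|M^+\|_F^2=\sum_i\nu_i^{-2}\ge q^2/\sum_i\nu_i^2$. Since $\E[\nu_i^21_{\mathcal F}]\le d$, Markov's inequality proves \eqref{eq:lowF}.

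For \eqref{eq:lowop}, fix a small constant $c_2$. If $d\ge c_2N$, we may assume $s\le e$, and the claim follows from $\|M^+\|\ge1/\|M\|$ and Property~\ref{p:two}. So let $d<c_2N$.

\emph{Step 1: bounded $s$.} Let $M'$ consist of the first $N-\lambda d$ columns, where $\lambda$ is a large constant integer and $c_2$ is small enough that $\lambda d+1\le N/2$. Apply Lemma~\ref{lem:up} with $N$ in place of $n$. With probability at least $0.8$, $M'$ has full rank and $\|M'^+\|_F\le C\sqrt{N/(\lambda d)}\le\frac14\sqrt{q/d}$. Property~\ref{p:sub} and Minkowski's inequality then give $\|M^+\|_F\le\|M'^+\|_F+\sqrt{\lambda d}\,\|M^+\|$. Together with \eqref{eq:lowF}, this shows that $\|M^+\|\ge c\sqrt N/d$ with probability at least $\frac12$. It remains to treat $s$ larger than a constant of our choice.

\emph{Step 2: a small distance.} Let $z=[a_2,\dots,a_q]^+a_1$, with coordinates indexed by $2,\dots,q$. Then $\|M[1;-z]\|=\nu_1$, so
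\begin{equation}\label{eq:znu}
\|M^+\|\ge\|z\|/\nu_1\quad\text{on }\mathcal F .
\end{equation}
Let $J$ range over the $d$-element subsets of $\{3,\dots,q\}$, and let $M_J$ contain the columns in $J$. Let $H_J'$ be the span of the $a_i$ with $i\ge3$ and $i\notin J$, and let $H_J=H_J'+\R a_2$. Call $J$ \emph{regular} if
\[
\dist(M_Jv,H_J')\le C_3\sqrt d\,\|v\|\quad\text{for all }v\in\R^d .
\]
The space $H_J'$ is independent of $M_J$ and has codimension $2d+1$ with probability at least $1-e^{-cN}$. By Property~\ref{p:prod}, for large $C_3$ each $J$ is regular with probability at least $0.95$. Let $\mathcal E$ be the event that $a_3,\dots,a_q$ are linearly independent and that at least three quarters of the sets $J$ are regular. It depends only on $a_3,\dots,a_q$, and $\Pr(\mathcal E)\ge\frac12$ by Markov's inequality.

Condition on $a_3,\dots,a_q$ in $\mathcal E$. Let $Q$ project onto their orthogonal complement, which has dimension $d+1$. The vectors $Qa_1$ and $Qa_2$ are i.i.d., and each lies in the ball of radius $2\sqrt d$ with probability at least $\frac12$. For $0<\varepsilon\le1$, Property~\ref{p:net} lets us partition this ball into at most $(C/\varepsilon)^d$ cells: the origin, and sectors whose unit directions have diameter at most $\varepsilon/2$. By Cauchy--Schwarz, the two vectors fall in the same cell with probability at least $(c_3\varepsilon)^d$, for some $c_3\le1$. In that case $\nu_1=\dist(Qa_1,\R Qa_2)\le\varepsilon\sqrt d$. Thus
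\begin{equation}\label{eq:pigeon}
\Pr\big(\mathcal E,\ \nu_1\le\varepsilon\sqrt d\big)\ge\tfrac12(c_3\varepsilon)^d .
\end{equation}

\emph{Step 3: $z$ is large on most of this event.} Let $\varepsilon\le\alpha\le\frac17$ and define
\[
\mathcal B=\mathcal E\cap\big\{\nu_1\le\varepsilon\sqrt d,\ \|z\|\le\alpha\sqrt{N/d}\big\},\qquad
\mathcal B_J=\big\{J\text{ regular},\ \nu_1\le\varepsilon\sqrt d,\ \|z_J\|\le3\alpha\big\}.
\]
On $\mathcal B$, the average of $\|z_J\|^2$ over $J$ is at most $d\|z\|^2/(q-2)\le2\alpha^2$. So at least three quarters of the sets $J$ have $\|z_J\|\le3\alpha$, and $\mathcal B_J$ occurs for at least half of all $J$. It follows that $\Pr(\mathcal B)\le2\max_J\Pr(\mathcal B_J)$.

Fix an $\varepsilon$-net of the ball of radius $3\alpha$ in $\R^d$, of size at most $(7\alpha/\varepsilon)^d$. On $\mathcal B_J$ we have $\dist(a_1,H_J+M_Jz_J)\le\varepsilon\sqrt d$. By regularity, some net point $v$ then satisfies $\dist(a_1,H_J+M_Jv)\le(1+C_3)\varepsilon\sqrt d$. Now $a_1$, $H_J$ and $M_J$ are independent, and $H_J$ is spanned by $N-2d$ columns. Conditioning on $M_J$ and using Property~\ref{p:dist} with $m=2d$, we get
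\[
\Pr(\mathcal B)\le2(7\alpha/\varepsilon)^d\big((C\varepsilon)^{2d}+e^{-cN}\big)\le(C_4\alpha\varepsilon)^d+2\varepsilon^{-d}e^{-cN}.
\]
Fix $\alpha$ with $C_4\alpha\le c_3/8$. For $s\ge1/(c_3\alpha)$, take $\varepsilon=1/(c_3s)$. The right side of \eqref{eq:pigeon} is then $\frac12s^{-d}$. If the constant in the hypothesis $s^d\le e^{cN}$ is small enough, we also have $\Pr(\mathcal B)+\Pr(\mathcal F^c)\le\frac14s^{-d}$. So with probability at least $\frac14s^{-d}$, \eqref{eq:znu} gives $\|M^+\|\ge\alpha c_3s\sqrt N/d$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:Abar}}\label{pf:Abar}

Put $s_k=d_k\Delta_0/\sqrt{N_k}$. Then $\sum_ks_k^{-d_k}=\delta$, and in particular $s_k\ge1$.

\emph{Upper bound for nodes with $d_k>n/2$.} These nodes have $d_k\ge N_k/3$. Outside a negligible event, they all satisfy $\smin(A_k)\ge c\sqrt{N_k}$. Those with $p_k>n$ have $r_k=n$, so they contribute at most $C\sum1/d_k\le C\Gamma_0^2$ to $\|\Ab\T\Ab\|$.

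Let $\mathcal T$ be the set of the others, which have $p_k<n$. For $k\in\mathcal T$ we have $P_k\preceq(C/n)A_kA_k\T$. Property~\ref{p:two}, applied to the concatenation of these blocks, shows that outside a negligible event
\begin{equation}\label{eq:thin}
\Big\|\sum_{k\in\mathcal T}P_k\Big\|\le\frac Cn\Big(n+\sum_{k\in\mathcal T}r_k\Big).
\end{equation}
Also $(A_kA_k\T)^+\preceq(C/n)P_k$ and $d_k\le n$ for $k\in\mathcal T$, and $\Delta_0^2\ge1/n$ if $\mathcal T$ is nonempty. Hence these nodes contribute at most $C(\Delta_0^2+\Gamma_0^2)$.

\emph{Upper bound for nodes with $d_k\le n/2$.} In this part, all sums run over these nodes only. They have $r_k\ge n/2$, so $\sum1/d_k\le2\Gamma_0^2$. Let $\tau_k$ and $\eta_k(v)$ be given by Lemma~\ref{lem:up}, and put $\rho_k=\min\{\tau_k/s_k,1\}^2$. Variables belonging to different nodes are independent. With probability at least $1-C\delta$, the bounds of Lemma~\ref{lem:up} hold and $\tau_k\le s_k$ for all $k$. Then, for all unit $v$,
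\begin{equation}\label{eq:dir}
\sum_k\|A_k^+v\|^2\le C\Gamma_0^2+\frac{C\Delta_0^2}n\sum_k\rho_k\eta_k(v).
\end{equation}

Fix $v$. If $d_k\ge3$, convexity and H\"older's inequality give
\[
\E e^{\rho_k\eta_k/8}\le1+\E\rho_ke^{\eta_k/8}\le1+s_k^{-2}\big(\E\tau_k^{5/2}\big)^{4/5}\big(\E e^{5\eta_k/8}\big)^{1/5}\le\exp(Cs_k^{-2}).
\]
Thus, with probability at least $1-e^{-3n}$,
\begin{equation}\label{eq:d3}
\sum_{d_k\ge3}\rho_k\eta_k(v)\le C\sum_ks_k^{-2}+24n .
\end{equation}

If $d_k\le2$, then $\Pr(\rho_k>u)\le2s_k^{-d_k}/u$ for $0<u\le1$. Using this for $u\ge\delta/K$ gives
\[
\mu:=\E\sum_{d_k\le2}\rho_k\le\delta+2\delta\log(K/\delta)\le C_5\sqrt\delta\log(eK),
\]
with $C_5\ge1$. Chernoff's bound for independent $[0,1]$-valued variables says that the sum exceeds $u\ge\mu$ with probability at most $(e\mu/u)^u$. Taking $u=eC_5\log(eK)\ge2$, we get $\sum_{d_k\le2}\rho_k\le C\log(eK)$ with probability at least $1-\delta$. This event does not depend on $v$.

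Moreover, $\E\exp(\frac12(\eta_k-\log K)_+)\le1+3/K$. So, outside a further event of probability $e^{-3n}$,
\begin{equation}\label{eq:d2}
\sum_{d_k\le2}\rho_k\eta_k(v)\le\log K\sum_{d_k\le2}\rho_k+\sum_{d_k\le2}(\eta_k(v)-\log K)_+\le C\log^2(eK)+6+6n\le Cn .
\end{equation}
The last step uses $K\le e^{\sqrt n}$.

Apply \eqref{eq:d3} and \eqref{eq:d2} to every $v$ in a $\frac12$-net of the sphere of size $5^n$. The union of the exceptional events that depend on $v$ is negligible. Since $\Delta_0^2s_k^{-2}/n=N_k/(nd_k^2)\le2/d_k$, the right side of \eqref{eq:dir} is at most $C(\Gamma_0^2+\Delta_0^2)$ on the net. The norm of a matrix is at most twice its maximum on such a net, which completes the upper bound.

\emph{Lower bound.} The nodes with $s_k^{d_k}>e^{cn}$ contribute at most $Ke^{-cn}\le\delta/2$ to $\sum_ks_k^{-d_k}$. For every other node, \eqref{eq:lowop} applied to $A_k$ or $A_k\T$ gives $\Pr(\|A_k^+\|\ge c\Delta_0)\ge cs_k^{-d_k}$. By independence, $\|\Ab\|\ge\max_k\|A_k^+\|\ge c\Delta_0$ with probability at least $1-e^{-c\delta/2}$, which is of order $\delta$.

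Next, give node $k$ the weight $r_k/d_k$. By \eqref{eq:lowF} and Markov's inequality, the nodes with $\|A_k^+\|_F^2\ge r_k/(4d_k)$ carry at least half of the total weight with probability at least $0.4$. In that case $\|\Ab\|^2\ge\|\Ab\|_F^2/n\ge\Gamma_0^2/8$. We use the first estimate if $\Delta_0\ge\Gamma_0$ and the second otherwise. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

Fix a sufficiently small constant $c_0\le0.01$. From the definitions,
\begin{equation}\label{eq:mk}
|p-n|<m_k\le\min\{n+p,\ p-n+2d_k\}.
\end{equation}

\subsubsection{The case $m_k>c_0n$ for all $k$}
By \eqref{eq:mk}, this case includes all partitionings with $p\ge1.01n$. It also gives $m_k\asymp n+p$ for all $k$, and hence
\begin{equation}\label{eq:scale}
\Delta+\Gamma\asymp\sqrt{n+p}\,(\Delta_0+\Gamma_0).
\end{equation}
Outside a negligible event,
\begin{equation}\label{eq:S}
\|A\|\le C\sqrt{n+p},\qquad \|S\|\le C\frac{n+r}n,\qquad \lambda_{\min}(S)\ge c\frac rn\ \text{ if }r\ge2n .
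\end{equation}
The first bound is Property~\ref{p:two}. The second follows from \eqref{eq:thin}, because at most $2r/n$ nodes lie outside $\mathcal T$. For the third, let $\tilde A_k$ be the first $r_k$ columns of $A_k$, and let $\tilde A\in\R^{n\times r}$ be their concatenation. Then $\|\tilde A_k\|\le C\sqrt n$ by Property~\ref{p:two}, so $S\succeq(c/n)\tilde A\tilde A\T$. Property~\ref{p:rv} gives $\smin(\tilde A)\ge c\sqrt r$.

By \eqref{eq:rep1}, \eqref{eq:scalar} and Corollary~\ref{cor:det}, for all $t$,
\[
\|I-B^t\|\le\|\Ab\|\,\|A\|\min\Big\{\frac tK,\ \frac1{\lambda_{\min}(S)},\ 1\Big\}\le C\theta_t\sqrt{n+p}\,\|\Ab\| .
\]
Here we used \eqref{eq:S}, and the fact that $n/(n+r)>\frac13$ if $r<2n$. Lemma~\ref{lem:Abar} and \eqref{eq:scale} now give (i).

For (ii), suppose first that $p\ge(1+c_0/2)n$. Outside a negligible event, $AA\T\succeq cpI$ by Property~\ref{p:rv}. Since $g_t$ is nonincreasing, \eqref{eq:rep1}, \eqref{eq:scalar} and \eqref{eq:S} give, for all $t$,
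\[
\|I-B^t\|\ge\|\Ab\|\,g_t(\|S\|)\,\smin(A)\ge c\,\theta_t\sqrt{n+p}\,\|\Ab\| .
\]
The matrix $B$ fixes $\ker A\ne\{0\}$, so $\|B^t\|\ge1$ and $3\|B^t\|\ge1+\|I-B^t\|$. Lemma~\ref{lem:Abar} and \eqref{eq:scale} give (ii) for $\|B^t\|$ itself.

If $p<(1+c_0/2)n$, then \eqref{eq:mk} forces $d_k>c_0n/4$ for all $k$. Hence $b_k\le C$ and $\Gamma\le C$. For a large constant $u$, we have $\sum_k(b_k/u)^{d_k}\le K(C/u)^{c_0n/4}\le e^{-n}\le\delta$, so $\Delta\le C$. Thus $\beta_t\le C$, and (ii) follows from $\|B^0\|=1$.

\subsubsection{The case $m_k\le c_0n$ for some $k$}
Say $k=1$. Write $d=d_1$, $m=p-p_1\ge1$ and $s=\delta^{-1/d}$, so that $m+d\le c_0n$. For $k\ge2$ we have $d_k\ge n/2$ and $b_k\le C$. As in the preceding paragraph, $\sum_{k\ge2}(b_k/u)^{d_k}\le\delta/2$ once $u$ exceeds a large constant. Hence $b_1s\le\Delta\le\max\{2b_1s,C\}$. Also $b_1\ge1$ and $\Gamma^2\le m_1/d+C\le b_1^2+C$. Therefore
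\begin{equation}\label{eq:beta2}
\beta_t(\delta)\asymp1+\min\{1,t/K\}\,b_1s,\qquad b_1\asymp\sqrt{n(m+d)}/d .
\end{equation}
Let $A'=[A_2,\dots,A_K]$ and $\Phi=\|A_1^+A'\|$. We compare $\|B^t\|$ with $\Phi$, and then determine the tail of $\Phi$.

\emph{Reduction to $\Phi$.} Outside a negligible event, $\|A\|\le C\sqrt n$, the singular values of $A'$ lie in $[\frac12\sqrt n,2\sqrt n]$, and
\begin{equation}\label{eq:inj}
\|A_1\T v\|\ge\tfrac12\sqrt n\,\|v\|\quad\text{if }v\in\ran A'\text{ or if }v\text{ has at most }d\text{ nonzero entries}.
\end{equation}
These statements follow from Property~\ref{p:two} with $u=c\sqrt n$ when $c_0$ is small. For the first part of \eqref{eq:inj}, condition on $A'$. For the second, take a union bound over at most $(e/c_0)^{c_0n}$ supports.

Write $U=[U_1,U']$ and $D=\diag(D_1,D')$. The matrix $D'$ is square, with singular values in $[\frac12\sqrt n,2\sqrt n]$. Hence $U'=A'D'^{-1}$ has norm at most $4$, and $\|G\|\le17$. The first block row of $G-I$ is $[0,\,U_1\T U']$. So the first block row of $D^+(G-I)$ is $[0,\,A_1^+A'D'^{-1}]$, while its remaining rows have norm at most $C/\sqrt n$. This gives
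\begin{equation}\label{eq:Phi}
\tfrac12\Phi\le\sqrt n\,\|D^+(G-I)\|\le2\Phi+C .
\end{equation}
Let $X_t=D^+(G-I)h_t(G)D$. By \eqref{eq:rep3}, $\|B^t\|$ and $\|X_t\|$ differ by at most one. Thus \eqref{eq:scalar} and \eqref{eq:Phi} yield
\begin{equation}\label{eq:up2}
\|B^t\|\le C\big(1+\min\{1,t/K\}\Phi\big).
\end{equation}

Conversely, every $z\in\ran(G-I)$ has the form $[U_1\T v;z']$ with $v\in\ran A'$. By \eqref{eq:inj},
\[
\|D\T z\|^2=\|A_1\T v\|^2+\|(D')\T z'\|^2\ge\tfrac n4\|z\|^2 .
\]
For $t\le K$, Lemma~\ref{lem:alg} and $\|G\|\le17$ give $h_t(G)\succeq c(t/K)I$. Applying these two facts to $X_t\T$, we get $\|X_t\|\ge c\sqrt n\,(t/K)\|D^+(G-I)\|\ge c(t/K)\Phi$ for $t\le K$. Considering the iterations $0$ and $\min\{t,K\}$, we conclude that, for all $t$,
\begin{equation}\label{eq:low2}
\max_{0\le j\le t}\|B^j\|\ge c\big(1+\min\{1,t/K\}\Phi\big).
\end{equation}
By \eqref{eq:beta2}, \eqref{eq:up2} and \eqref{eq:low2}, it remains to show that $\Pr(\Phi>Cb_1s)\le C\delta$ and $\Pr(\Phi\ge cb_1s)\ge c\delta$.

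\emph{Upper bound on the tail of $\Phi$.} We condition on $A_1$, as is done for Gaussian matrices in \cite[Sec.~10]{HMT}. Let $Y\ge0$ be an independent variable with $\Pr(Y>u)=\min\{1,2e^{-u^2}\}$. For $A_1$ outside the negligible event of Lemma~\ref{lem:up}, that lemma and Property~\ref{p:prod} show that $\Phi$ is stochastically dominated by $C\tau b_1(1+Y/\sqrt d)$. Using the tail of $\tau$ for fixed $Y$, we have
\[
\Pr\big(\tau(1+Y/\sqrt d)>Cs\big)\le2(Cs)^{-d}\,\E e^{\sqrt d\,Y}\le2s^{-d}=2\delta
\]
for large $C$. This proves the first bound.

\emph{Lower bound on the tail of $\Phi$.} Let $\omega$ be a unit left singular vector of $A_1$ for its smallest nonzero singular value. Then $\|A_1\T\omega\|=1/\|A_1^+\|$ and $\Phi\ge\|A_1^+\|\,\|\omega\T A'\|$.

Suppose that $m\ge d$. Given $A_1$, Property~\ref{p:pz} shows that $\|\omega\T A'\|^2\ge m/2$ with probability at least $c$. With \eqref{eq:lowop}, this gives $\Phi\ge cs\sqrt{nm}/d\ge cb_1s$ with probability at least $c\delta$.

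Suppose that $m<d$, so that $b_1\asymp\sqrt{n/d}$. Let $a$ be the first column of $A'$. Take any $A_1$ that satisfies $\|A_1\|\le C\sqrt n$, the second part of \eqref{eq:inj}, and the event in \eqref{eq:lowop} with some parameter $s'\ge1$. We claim that
\begin{equation}\label{eq:large}
\Pr\big(\omega\T a\ge c\sqrt d\ \big|\ A_1\big)\ge c_4^d
\end{equation}
for a constant $c_4\le1$. Write $\omega=\omega'+\omega''$, where $\omega'$ keeps the $d$ entries of largest magnitude. For small $c_0$, we have $\|A_1\T\omega\|\le Cd/\sqrt n\le\frac14\sqrt n$. Hence
\[
\tfrac12\sqrt n\,(1-\|\omega''\|)\le\|A_1\T\omega'\|\le\tfrac14\sqrt n+C\sqrt n\,\|\omega''\|,
\]
and so $\|\omega''\|\ge c$. Sort the coordinates of $\omega$ by decreasing magnitude and distribute them cyclically into $d$ groups. Each group has squared norm at least $\|\omega''\|^2/d$. By Property~\ref{p:pz}, each group contributes at least $c/\sqrt d$ to $\omega\T a$ with probability at least $c_4$. The contributions are independent, which proves \eqref{eq:large}.

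If $s\ge1/c_4$, take $s'=c_4s$. By \eqref{eq:lowop}, the conditions on $A_1$ hold with probability at least $c(c_4s)^{-d}$. Then \eqref{eq:large} gives $\Phi\ge cs\sqrt{n/d}$ with probability at least $cs^{-d}=c\delta$. If $s<1/c_4$, then \eqref{eq:lowF} and Property~\ref{p:pz} give $\Phi\ge\|A_1^+a\|\ge c\sqrt{n/d}\ge cb_1s$ with probability at least $c$. \hfill$\square$

\subsection{Proofs of Theorems~\ref{thm:block} and~\ref{thm:corr}}\label{pf:corr}

In both theorems $A_k=Z_kT_k$. Let $B_Z$ be the iteration matrix built from $Z$, and suppose that every $Z_k$ has full rank. The matrices $A_k$ and $Z_k$ have the same range, so $A$ and $Z$ give the same $S$.

For any $v$, the vector $T_kA_k^+v$ solves $Z_kz=P_kv$, and $T_k^{-1}Z_k^+v$ solves $A_kz=P_kv$. Since the pseudoinverse gives the solution of least norm,
\[
\|Z_k^+v\|\le\|T_kA_k^+v\|\le\|T_k\|\,\|T_k^{-1}\|\,\|Z_k^+v\| .
\]
If $p_k\le n$, the solution is unique and $T_kA_k^+=Z_k^+$. By \eqref{eq:rep1}, $I-TB^tT^{-1}=T\Ab g_t(S)Z$. Therefore
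\begin{equation}\label{eq:compare}
\|I-B_Z^t\|\le\|I-TB^tT^{-1}\|\le\chi\|I-B_Z^t\| .
\end{equation}

\emph{Theorem~\ref{thm:block}.} The rank condition fails only on a negligible event. The upper bound follows from \eqref{eq:compare} and Theorem~\ref{thm:main}(i). For the lower bound, \eqref{eq:compare} gives $\|TB^tT^{-1}\|\ge\|B_Z^t\|-2$. Also, $\|TB^tT^{-1}\|\ge1$ if $t=0$ or $p>n$. So the quantity to be bounded is at least one third of the corresponding quantity for $B_Z$, and Theorem~\ref{thm:main}(ii) applies.

\emph{Theorem~\ref{thm:corr}.} By \eqref{eq:compare} and Corollary~\ref{cor:det},
\[
\kappa(\hat x^t)\le\varrho\|TB^tx\|^2\le\varrho\Big(1+\chi\max_k\|Z_k\|\max_k\|Z_k^+\|\Big)^2\sum_kx_k\T\Sigma_kx_k .
\]
Each factor inside the maxima involves one node, so union bounds suffice and no independence between nodes is needed.

In case (i), each $Z_k$ is a standard Gaussian matrix. Use Property~\ref{p:two}, and Property~\ref{p:rv} with $s=s_k$ from Section~\ref{pf:Abar}. With probability at least $1-C\delta$, all $k$ satisfy $\|Z_k\|\le C\sqrt{N_k}$ and $\smin(Z_k)\ge c/\Delta_0$. The claim follows because $\Delta_0\sqrt{N_k}\ge1$.

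In case (ii), $\chi=1$ and the rows of $Z_k$ are isotropic with sub-gaussian norm at most $L$. Apply Property~\ref{p:two} with $u^2=\log(2K/\delta)$. With probability at least $1-\delta$, the singular values of all $Z_k$ lie in $[\frac12\sqrt n,\frac32\sqrt n]$, which gives $\gamma=(1+3)^2$. \hfill$\square$

\end{document}
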